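# Environment-Generic Objectives are PAC-learnable Exactly When Their Optimal Values are Continuous

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement-learning objective is PAC-learnable if a number of samples fixed in advance suffices to find a near-optimal policy with high probability. Yang, Littman, and Carbin (2023) proved that uniform continuity and computability are sufficient conditions, and showed that neither is necessary.

This work gives conditions that are both necessary and sufficient. A bounded measurable environment-generic objective is PAC-learnable if and only if its optimal value is continuous in the transition probabilities. Equivalently, a quantity that we call its effective horizon is finite. Polynomially many samples suffice if and only if this horizon is polynomial. A computable learner exists if and only if the horizon has a computable bound and approximate planning in known environments is computable. We also characterize the PAC-learnable environment-specific objectives.

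As an application, a monotone utility of the discounted return is PAC-learnable if and only if it is continuous at every ultimately periodic reward sequence. This yields natural discontinuous objectives that are learnable from polynomially many samples.

## 1 Introduction

An objective assigns a score to each infinite path that an agent can take through its environment. The agent does not know the environment's transition probabilities. It samples transitions and must then commit to a policy whose expected score is nearly the best possible.

**PAC-learnability of Objectives.** A probably approximately correct (PAC) learner does this with high probability, on a sample budget that is independent of the unknown probabilities. Whether such a learner exists depends on the objective. Discounted rewards have one (Kearns and Singh 2002), whereas safety and reachability do not (Alur et al. 2021).

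**PAC-learnability of General Objectives.** The closest work to ours is Yang, Littman, and Carbin (2023). They proved that uniformly continuous objectives are PAC-learnable, and that computable objectives have computable learners. They also exhibited a learnable discontinuous objective, which differs from a constant on a single path. Yang (2025) presents the same sufficient criterion and adds a relaxed notion, limit PAC-learnability.

Exact criteria are known for particular families. Yang, Littman, and Carbin (2022) showed that a linear temporal logic formula is learnable exactly when it is decided within a finite horizon. Mortensen and Talebi (2026) classified a family of recursively defined risk measures, which in general are not expectations of a path score. Littman et al. (2017) and Alur et al. (2021) studied the robustness of specifications to small changes in the environment. Other work obtains guarantees for reachability by supplying an environment parameter (Svoboda, Bansal, and Chatterjee 2024; Asadi, Chatterjee, and Kebis 2026) or by asking for convergence in the limit (Palasamudram et al. 2026).

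To our knowledge, no exact criterion covers general objectives. We therefore ask: *Which property separates the PAC-learnable objectives from all the others?*

**Our Approach.** An environment-generic objective must be learnable in every environment, including those that we build from a given one. We use three such constructions. The first offers a *choice* between two nearby environments, and shows that learnability forces the optimal value to be continuous. The second occasionally *releases* the agent to emit any features it likes, and turns continuity into a horizon bound. The third occasionally *freezes* the agent's action, and turns a horizon bound into a learner.

**Contributions.**

- In the information-theoretic setting, we characterize PAC-learnability for environment-specific objectives (Theorem 1) and environment-generic objectives (Theorem 2, our main result).
- We characterize the environment-generic objectives with polynomial sample complexity (Corollary 1).
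- In the computation-theoretic setting, we characterize PAC-learnability for environment-generic objectives (Theorem 3).
- We determine exactly which monotone utilities of the discounted return are PAC-learnable (Propositions 1 and 2).

Both sufficient conditions of Yang, Littman, and Carbin (2023) follow as special cases.

## 2 Reinforcement Learning and Objectives

We use the framework of Yang, Littman, and Carbin (2023).

### 2.1 Markov Processes

An *environment* $M=(S,A,P,s_0,L)$ has finite sets of states and actions, transition probabilities $P:S\times A\to\Delta(S)$, an initial state, and a labeling function $L:S\times A\to F$ into a set of *features*. Its *skeleton* is $(S,A,s_0,L)$ and its *size* is $\max(|S|,|A|)$. When the skeleton is fixed, we identify $M$ with $P$.

A *policy* maps finite histories to distributions over actions. It induces a random path $(s_0,a_0)(s_1,a_1)\cdots$, which *emits* the word $w\in F^\omega$ with $w[t]=L(s_t,a_t)$. We write $w[:t]$ for the first $t$ letters. A *lasso* is an ultimately periodic word $uv^\omega$. Every lasso is emitted by some deterministic one-action environment.

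For $P,Q$ on the same skeleton, let $\|P-Q\|$ be the largest total variation distance between $P(s,a)$ and $Q(s,a)$. Let $d_H(P,Q)$ be the supremum, over policies, of the total variation distance between the two laws of $(s_0,a_0,\dots,a_{H-1},s_H)$. This is a pseudometric and is nondecreasing in $H$. We use two standard facts.

- **Coupling.** We have $d_H(P,Q)\le H\|P-Q\|$. Under any policy, the expectations in $P$ and $Q$ of a $[0,1]$-valued function of the first $H$ steps differ by at most $d_H(P,Q)$.
- **Mixing** (Kuhn 1953). Drawing a policy at random and following it is equivalent to following a single policy. That policy plays each action with its conditional probability given the history. It does not depend on $P$, because the transition factors cancel. In particular, private coins and duplicate actions do not change optimal values.

### 2.2 Objectives

An *environment-specific objective* is a measurable function $\kappa:(S\times A)^\omega\to[0,1]$. An *environment-generic objective* is a measurable function $\xi:F^\omega\to[0,1]$. We write $V^\pi_\xi(M)$ for the expected score under $\pi$, and $V^*_\xi(M)=\sup_\pi V^\pi_\xi(M)$, and likewise for $\kappa$. The *regret* of $\pi$ is $V^*-V^\pi$. A policy is *$\epsilon$-optimal* if its regret is at most $\epsilon$.

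Any bounded objective can be rescaled to $[0,1]$. We assume that $F$ is finite. Since labeling functions have finite range, information-theoretic learnability over an infinite $F$ is learnability over each of its finite subsets. Up to renaming, there are then finitely many skeletons of each size. Throughout, size bounds satisfy $n\ge\max(2,|F|)$, and $\epsilon,\delta\in(0,1)$.

### 2.3 Learning Model and Learnability

A learner knows the objective, the skeleton, $\epsilon$, and $\delta$, but not $P$. Each *sample* either plays an action from the current state or resets to $s_0$. The learner then outputs a policy. Its decisions are functions of the samples seen so far.

**Definition 1 (PAC-learnable Objective).** An environment-specific objective is PAC-learnable in the information-theoretic setting if, for all $\epsilon,\delta$, there are a number $N$ and a learner such that, for every $P$, the learner takes at most $N$ samples and outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. An environment-generic objective is PAC-learnable if this holds on every skeleton.

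Let $N_\xi(n,\epsilon,\delta)\in\mathbb N\cup\{\infty\}$ be the least $N$ that suffices on all skeletons of size at most $n$. Define $N^{\rm gen}_\xi$ in the same way for learners with a *generative model*, which may sample $P(s,a)$ for any pair $(s,a)$. Clearly $N^{\rm gen}_\xi\le N_\xi$.

### 2.4 An Established Tool

Finite-horizon behavior can be learned without reference to an objective. The following lemma comes from the standard explore-or-stop argument of Kearns and Singh (2002) and Brafman and Tennenholtz (2002); see also Jin et al. (2020). Appendix A proves it in the form that we need.

**Lemma 1 (Exploration).** Let $H\ge1$ and $\beta\in(0,1)$. On a skeleton of size at most $n$, an algorithm can take
$$O\!\left(n^2H^3\beta^{-3}\,(n+\ln(1/\delta))\right)$$
samples and return a rational $\hat P$ such that $d_H(P,\hat P)\le\beta$ with probability at least $1-\delta$.

## 3 Example: The Threshold Objective

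**The Threshold Specification.** Let $F\subset\mathbb R$ be a finite set of at least two rewards, and let $\gamma\in(0,1)$. The *return* of a word is $D(w)=\sum_{t\ge0}\gamma^t w[t]$. A threshold $\theta$ specifies the objective
$$\xi_\theta(w)=\mathbf 1\{D(w)\ge\theta\}.$$
The agent thus maximizes the probability of earning at least $\theta$. This is a classical risk criterion (White 1993; Randour, Raskin, and Sankur 2014).

**A Concrete Instance.** Take $F=\{0,1\}$ and $\gamma=2/3$. Every $x\in[0,3]$ is a return, because some $r\in\{0,1\}$ keeps $(x-r)/\gamma$ in $[0,3]$. The return of a lasso is
$$D(uv^\omega)=D(u)+\gamma^{|u|}\frac{D(v)}{1-\gamma^{|v|}},$$
which is a rational number with odd denominator.

A word $w$ with return $3/2$ is therefore not a lasso. For every $t$, the objective $\xi_{3/2}$ scores $w[:t]0^\omega$ as $0$ and $w[:t]1^\omega$ as $1$, so it is discontinuous. Moreover, no continuous objective has the same optimal values in all environments, since it would have to agree with $\xi_{3/2}$ on these lassos. The objective $\xi_2$ is also discontinuous, at $01^\omega$.

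Uniform continuity says nothing about either objective. Section 5 shows that $\xi_{3/2}$ is learnable from polynomially many samples, while $\xi_2$ is not PAC-learnable at all.

## 4 Exact Conditions for PAC-Learnability

Sections 4.1 and 4.2 treat the information-theoretic setting. Sections 4.3 and 4.4 treat the computation-theoretic setting.

### 4.1 Robustness, Value Continuity, and the Effective Horizon

**Definition 2 (Robust Policies).** An environment-specific objective *has robust policies* if, for every $P$ and $\epsilon$, there are $H\ge1$, $\beta>0$, and a policy that is $\epsilon$-optimal in every $Q$ with $d_H(P,Q)<\beta$.

This is a relative of the robustness studied by Littman et al. (2017) and Alur et al. (2021). It asks for just one good policy to survive a perturbation. The next two conditions do not ask any policy to survive.

**Definition 3 (Value Continuity).** An environment-generic objective $\xi$ is *value-continuous* if $P\mapsto V^*_\xi(P)$ is continuous in $\|\cdot\|$ on every skeleton.

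For $H\ge0$, the *optimistic truncation* of $\xi$ is
$$\xi^H(w)=\sup_{w'\in F^\omega}\xi(w[:H]\,w').$$
It depends only on the first $H$ letters, and $\xi^H\ge\xi^{H+1}\ge\xi$.

**Definition 4 (Effective Horizon).** The effective horizon $h_\xi(n,\epsilon)$ is the least $H\ge1$ such that
$$V^*_{\xi^H}(M)\le V^*_\xi(M)+\epsilon\quad\text{for every environment $M$ of size at most $n$}.$$
It is $\infty$ if there is no such $H$.

The inequality then holds for all larger $H$ as well. For comparison, uniform continuity says that for every $\epsilon$ there is an $H$ with $\xi^H(w)\le\xi(w)+\epsilon$ at every word. Finiteness of the effective horizon is weaker in two ways: it compares only optimal values, and it allows $H$ to grow with $n$.

### 4.2 The Conditions Characterize PAC-learnability

#### Environment-specific Objectives

**Theorem 1.** An environment-specific objective is PAC-learnable in the information-theoretic setting if and only if it has robust policies.

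*Proof.* Suppose that a learner takes at most $N\ge1$ samples and has accuracy and failure probability $\epsilon/3$. Its expected regret is at most $2\epsilon/3$ in every environment. Fix $P$, and let $\pi$ be the mixture of the learner's outputs when its samples come from $P$.

The learner runs at most $N$ episodes, separated by resets, of at most $N$ steps each. Given the earlier episodes, each episode follows some policy. Coupling the episodes in turn shows that the laws of the samples under $P$ and $Q$ are within $N d_N(P,Q)$ in total variation. The regret of $\pi$ in $Q$ is therefore at most $2\epsilon/3+Nd_N(P,Q)$. Take $H=N$ and $\beta=\epsilon/(3N)$.

Conversely, fix $\epsilon$, and let $(H_P,\beta_P,\pi_P)$ be given by Definition 2, with $\beta_P\le 1$. The sets $U_P=\{Q:d_{H_P}(P,Q)<\beta_P/2\}$ form an open cover of the compact space of transition functions. Choose a finite subcover $U_{P_1},\dots,U_{P_k}$.

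The learner applies Lemma 1 with $H=\max_iH_{P_i}$ and $\beta=\min_i\beta_{P_i}/2$. It picks $i$ with $\hat P\in U_{P_i}$ and outputs $\pi_{P_i}$. With probability at least $1-\delta$, the triangle inequality gives $d_{H_{P_i}}(P_i,P)<\beta_{P_i}$ for the true $P$, and the output is $\epsilon$-optimal. ∎

For environment-specific objectives, even a constant optimal value does not imply learnability. Let $S=A=\{0,1\}$ and $s_0=0$. Score a path $1$ if $a_0$ equals the indicator that state $1$ is ever visited, and $0$ otherwise. The optimal value is always $1$: if $P(1\mid0,0)=0$, play $0$ forever; otherwise, play $1$ once and then $0$ forever.

Now let both actions move from state $0$ to state $1$ with probability $\eta$. A policy that starts with action $1$ with probability $q$ has value $1-q$ when $\eta=0$, and value $q$ when $\eta>0$. So this objective does not have robust policies.

#### Environment-generic Objectives

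Our main theorem shows that this cannot happen when the optimal value is continuous on every skeleton.

**Theorem 2.** For an environment-generic objective $\xi$, the following are equivalent.

- (a) $\xi$ is PAC-learnable in the information-theoretic setting.
- (b) $\xi$ is PAC-learnable with a generative model.
- (c) $\xi$ is value-continuous.
- (d) $h_\xi(n,\epsilon)$ is finite for all $n$ and $\epsilon$.

When these hold,
$$h_\xi(n,3\epsilon)\le\left\lceil\left(2N^{\rm gen}_\xi(2n+3,\epsilon,\tfrac14)+1\right)\ln\tfrac1\epsilon\right\rceil.\tag{1}$$
Further, for any integers satisfying
$$H_0\ge h_\xi(2n,\epsilon),\qquad K\ge\frac{H_0}{\epsilon}\ln\frac1\epsilon,\qquad H_1\ge h_\xi(n+K,\epsilon),\tag{2}$$
we have, with an absolute implied constant,
$$N_\xi(n,8\epsilon,\delta)=O\!\left(n^2H_1^3\epsilon^{-3}\,(n+\ln(1/\delta))\right).\tag{3}$$

We prove the theorem through four lemmas. The first two establish necessity. Lemma 2 is a two-point indistinguishability argument. Such arguments, with rare transitions as the perturbation, underlie the impossibility results of Alur et al. (2021) and Yang, Littman, and Carbin (2022).

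**Lemma 2 (Choice).** Let $P,Q$ share a skeleton of size at most $n$, and let $N=N^{\rm gen}_\xi(2n+1,\epsilon,\frac14)$ be finite. If $N\|P-Q\|<\frac12$, then $|V^*_\xi(P)-V^*_\xi(Q)|\le2\epsilon$.

*Proof.* Define an environment $P\oplus Q$ with actions $\{1,2\}\times A$. Its states are a new initial state and two copies of $S$. Copy $1$ follows $P$ and copy $2$ follows $Q$. At the new state, action $(i,a)$ emits and moves as $(s_0,a)$ does in copy $i$. Inside either copy, $(i,a)$ acts as $a$. The environments $P\oplus Q$ and $Q\oplus P$ share a skeleton of size at most $2n+1$, and their distance is $\|P-Q\|$.

Suppose, without loss of generality, that $g=V^*_\xi(P)-V^*_\xi(Q)>2\epsilon$. Let $q$ be the probability with which a policy enters copy $1$. In $P\oplus Q$, the optimal value is $V^*_\xi(P)$ and the policy's value is at most $qV^*_\xi(P)+(1-q)V^*_\xi(Q)$. Its regret is thus at least $(1-q)g$, so every $\epsilon$-optimal policy has $q>\frac12$. Symmetrically, every $\epsilon$-optimal policy in $Q\oplus P$ has $q<\frac12$.

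The learner therefore outputs a policy with $q>\frac12$ with probability at least $\frac34$ in the first environment and at most $\frac14$ in the second. Coupling its samples shows that these probabilities differ by at most $N\|P-Q\|<\frac12$, a contradiction. ∎

For the second construction, let $M$ have size at most $n$. Duplicate actions until there are $n\ge|F|$ of them. Add an absorbing state $\top$ at which every feature is emitted by some action. Obtain $M^{\rm rel}_\eta$ by diverting each transition to $\top$ with probability $\eta$. These environments share a skeleton of size at most $n+1$. The environment $M^{\rm rel}_0$ has the same optimal value as $M$, and its distance from $M^{\rm rel}_\eta$ is at most $\eta$.

**Lemma 3 (Release).** For $\eta\in(0,1]$ and $H\ge1$,
$$V^*_{\xi^H}(M)\le V^*_\xi(M^{\rm rel}_\eta)+(1-\eta)^H.$$

*Proof.* Fix a policy $\pi$ of $M$ and $\alpha>0$. In $M^{\rm rel}_\eta$, follow $\pi$ until reaching $\top$. Then emit a continuation whose score is within $\alpha$ of the supremum over all continuations.

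The letters emitted before $\top$ are distributed as $w[:T]$, where $w$ is generated by $\pi$ in $M$ and $T$ is an independent geometric time. When $T\le H$, the score is at least $\xi^T(w)-\alpha\ge\xi^H(w)-\alpha$. Since $\Pr[T>H]=(1-\eta)^H$, the value is at least $V^\pi_{\xi^H}(M)-\alpha-(1-\eta)^H$. Take the supremum over $\pi$ and let $\alpha\to0$. ∎

We turn to sufficiency. Definition 4 compares two optimal values, so it does not say that a policy that is good for $\xi^H$ is good for $\xi$. We will find a class of policies that contains a near-optimal one and on which truncation is accurate policy by policy.

Fix integers as in (2), an environment $M$ of size at most $n$, and an action $\dot a$. Call a policy *$K$-frozen* if it plays $\dot a$ at all times $t\ge K$.

Let $\eta=\epsilon/H_0$. Define $M^{\rm fr}$ on the states $S\times\{\text{live},\text{frozen}\}$, starting from $(s_0,\text{live})$. In live mode it behaves as $M$, and each transition independently switches the mode to frozen with probability $\eta$. Frozen mode is permanent, and in it every action emits and moves as $\dot a$ does in $M$. The size of $M^{\rm fr}$ is at most $2n$.

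A policy $\sigma$ of $M^{\rm fr}$ yields a $K$-frozen policy $\sigma^\downarrow$ of $M$ by mixing. Privately draw $T\ge1$ with $\Pr[T>t]=(1-\eta)^t$. At times $t<\min(T,K)$, play as $\sigma$ does on the corresponding live history. Afterwards, play $\dot a$.

**Lemma 4 (Freezing).** If $\sigma$ is $\epsilon$-optimal for $\xi$ in $M^{\rm fr}$, then $\sigma^\downarrow$ is $4\epsilon$-optimal for $\xi$ in $M$.

*Proof.* Setting the freezing probability to zero moves $M^{\rm fr}$ by distance at most $\eta$, and gives an environment with the same optimal values as $M$. By the choice of $H_0$, followed by coupling,
$$V^*_\xi(M^{\rm fr})\ge V^*_{\xi^{H_0}}(M^{\rm fr})-\epsilon\ge V^*_{\xi^{H_0}}(M)-\eta H_0-\epsilon\ge V^*_\xi(M)-2\epsilon.$$
Now couple $\sigma$ in $M^{\rm fr}$ with $\sigma^\downarrow$ in $M$, taking $T$ to be the freezing time. They emit the same infinite word whenever $T\le K$. Also, $\Pr[T>K]\le e^{-\eta K}\le\epsilon$. Hence
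$$V^{\sigma^\downarrow}_\xi(M)\ge V^\sigma_\xi(M^{\rm fr})-\epsilon\ge V^*_\xi(M^{\rm fr})-2\epsilon\ge V^*_\xi(M)-4\epsilon.\qquad∎$$

**Lemma 5 (Truncation for Frozen Policies).** For every environment $M$ of size at most $n$ and every $K$-frozen policy $\pi$,
$$V^\pi_\xi(M)\le V^\pi_{\xi^{H_1}}(M)\le V^\pi_\xi(M)+\epsilon.$$

*Proof.* The first inequality holds pointwise. For the second, condition on the first $K$ letters $u$ and on the state $s_K$. The conditional law of the whole word is the law emitted by a one-action environment $C$. This environment consists of a line of $K$ states that emits $u$, followed by a copy of $M$ that is entered at $s_K$ and restricted to $\dot a$.

The size of $C$ is at most $n+K$. It has only one policy, so its optimal values are plain expectations. The choice of $H_1$ gives $\mathbb E_C[\xi^{H_1}]\le\mathbb E_C[\xi]+\epsilon$. Average over $(u,s_K)$. ∎

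*Proof of Theorem 2.* **(a) implies (b)** because $N^{\rm gen}_\xi\le N_\xi$. **(b) implies (c)** by Lemma 2.

**(c) implies (d).** There are finitely many skeletons of size at most $n+1$, and each has a compact space of transition functions. So there is one $\eta\in(0,1)$ such that, on all of them, a perturbation of distance at most $\eta$ changes $V^*_\xi$ by at most $\epsilon/2$. For every $M$ of size at most $n$, Lemma 3 gives
$$V^*_{\xi^H}(M)\le V^*_\xi(M)+\epsilon/2+(1-\eta)^H.$$
Choose $H$ so that the last term is at most $\epsilon/2$.

To obtain (1), let $N=N^{\rm gen}_\xi(2n+3,\epsilon,\frac14)$ and $\eta=1/(2N+1)$. Lemma 2 at size $n+1$ gives $V^*_\xi(M^{\rm rel}_\eta)\le V^*_\xi(M)+2\epsilon$. Apply Lemma 3 with $H=\lceil\eta^{-1}\ln(1/\epsilon)\rceil$.

**(d) implies (a), with the bound (3).** Choose integers as in (2). The learner has three steps.

1. Apply Lemma 1 with $H=H_1$ and $\beta=\epsilon$ to obtain an estimate $\hat M$.
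2. Choose a policy $\sigma$ that is $\epsilon$-optimal for $\xi$ in the known environment $\hat M^{\rm fr}$.
3. Output $\pi=\sigma^\downarrow$.

With probability at least $1-\delta$, we have $d_{H_1}(M,\hat M)\le\epsilon$. On this event,
$$
\begin{aligned}
V^\pi_\xi(M)&\ge V^\pi_{\xi^{H_1}}(M)-\epsilon&&\text{(Lemma 5)}\\
&\ge V^\pi_{\xi^{H_1}}(\hat M)-2\epsilon&&\text{(coupling)}\\
&\ge V^*_\xi(\hat M)-6\epsilon&&(\xi^{H_1}\ge\xi\text{, and Lemma 4 for }\hat M)\\
&\ge V^*_{\xi^{H_1}}(\hat M)-7\epsilon&&(H_1\ge h_\xi(n,\epsilon))\\
&\ge V^*_{\xi^{H_1}}(M)-8\epsilon&&\text{(coupling)}\\
&\ge V^*_\xi(M)-8\epsilon.
\end{aligned}
$$
Only the first step takes samples, so Lemma 1 gives (3). ∎

**Corollary 1.** The following are equivalent.

- $h_\xi(n,\epsilon)$ is bounded by a polynomial in $n$ and $1/\epsilon$.
- $N_\xi(n,\epsilon,\delta)$ is bounded by a polynomial in $n$, $1/\epsilon$, and $\ln(1/\delta)$.
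- $N^{\rm gen}_\xi(n,\epsilon,\frac14)$ is bounded by a polynomial in $n$ and $1/\epsilon$.

*Proof.* Under the first condition, the integers in (2) can be chosen polynomially bounded, so (3) gives the second. The second implies the third. The third implies the first by (1). ∎

A uniformly continuous objective satisfies (d) with a horizon independent of $n$. This recovers the information-theoretic result of Yang, Littman, and Carbin (2023). Its environment-specific form follows by taking $F=S\times A$ and the identity labeling.

### 4.3 Computable Learning and Planning

In the computation-theoretic setting, a policy is output as a total program that returns rational action probabilities.

**Definition 5 (Computable Learning).** An environment-generic objective is PAC-learnable in the computation-theoretic setting if one Turing machine, given a skeleton and rational $\epsilon,\delta$, acts as a learner that meets Definition 1 and always halts within a number of steps bounded independently of $P$.

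We require one machine for all skeletons. The learner that Yang, Littman, and Carbin (2023) construct has this form.

**Definition 6 (Plannable Objective).** An environment-generic objective is *plannable* if a Turing machine, given a rational $\epsilon$ and a full description of an environment with rational transition probabilities, outputs an $\epsilon$-optimal policy.

### 4.4 Planning and a Computable Horizon Characterize PAC-learnability

**Theorem 3.** An environment-generic objective $\xi$ is PAC-learnable in the computation-theoretic setting if and only if it is plannable and $h_\xi$ has a computable upper bound.

*Proof.* Suppose that both conditions hold. We can then compute integers satisfying (2) and run the three-step learner of Theorem 2. Its first step is an algorithm. Its second step is one call to the planner, since $\hat M^{\rm fr}$ is rational. Its third step mixes finitely many policies with rational weights, one for each value of $\min(T,K)$. The conditional action probabilities of such a mixture are rational and computable; on histories of weight zero we play $\dot a$. Each input admits finitely many sample sequences, so the running time is bounded independently of $P$.

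Conversely, suppose that a learning machine exists. Every sequence of replies to its actions has positive probability when $P$ is uniform. Its tree of possible interactions is therefore finite, and we can construct the tree by simulation. Doing so for all skeletons of size at most $n$ computes an upper bound on $N_\xi(n,\epsilon,\delta)$. Inequality (1) then gives a computable upper bound on $h_\xi$.

To plan in a given rational environment, construct the tree for accuracy and failure probability $\epsilon/2$. Compute the rational probability of each leaf, and output the corresponding mixture of the leaves' policies. Its regret is the learner's expected regret, which is at most $\epsilon$. ∎

**Corollary 2.** Suppose that $h_\xi$ has a computable upper bound, and that $\xi^H(w)$ can be computed to any requested precision from $w[:H]$. Then $\xi$ is PAC-learnable in the computation-theoretic setting.

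*Proof.* We show that $\xi$ is plannable. Given $M$, compute integers satisfying (2). Search the finitely many deterministic $K$-frozen policies for one that maximizes $V^\pi_{\xi^{H_1}}(M)$ to within $\epsilon$. Every $K$-frozen policy is a mixture of these, so by Lemma 4 the maximum is at least $V^*_\xi(M)-4\epsilon$. By Lemma 5, the policy found is $6\epsilon$-optimal. ∎

A computable objective has a computable modulus of continuity (Weihrauch 2000; Yang, Littman, and Carbin 2023). This modulus bounds $h_\xi$. It also lets us approximate $\xi^H$ by a maximum over finitely many continuations. Corollary 2 therefore contains the earlier computation-theoretic result.

## 5 Theorem Applications

We apply the theorems to thresholds, to general monotone utilities, and to prefix-independent objectives.

For a finite word $u$, the *residual* $\xi_{/u}$ is the objective $w\mapsto\xi(uw)$. Fix an environment $M$, and let $M_s$ be $M$ started at $s$. Define the *gap*
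$$\Gamma_H(\xi,s)=V^*_{\xi^H}(M_s)-V^*_\xi(M_s).$$

**Lemma 6 (Gaps Propagate).** For every $H\ge1$ and state $s$, there are a feature $f$ and a state $s'$ with $\Gamma_{H-1}(\xi_{/f},s')\ge\Gamma_H(\xi,s)$.

*Proof.* A policy may choose its continuation separately after each first action and successor state. Hence every objective $\zeta$ satisfies
$$V^*_\zeta(M_s)=\max_a\sum_{s'}P(s'\mid s,a)\,V^*_{\zeta_{/L(s,a)}}(M_{s'}).$$
Let $a$ attain the maximum for $\zeta=\xi^H$, and put $f=L(s,a)$. Since $(\xi^H)_{/f}=(\xi_{/f})^{H-1}$,
$$\Gamma_H(\xi,s)\le\sum_{s'}P(s'\mid s,a)\,\Gamma_{H-1}(\xi_{/f},s').$$
Some $s'$ attains at least this average. ∎

### 5.1 Threshold Objectives

We use the notation of Section 3. Let $r_-$ and $r_+$ be the least and greatest rewards, and let $W=(r_+-r_-)/(1-\gamma)$.

**Proposition 1.** The objective $\xi_\theta$ is PAC-learnable in the information-theoretic setting if and only if every lasso with return exactly $\theta$ ends in $r_-^\omega$.

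If this holds and $\gamma$, $\theta$, and the rewards are rational, then $h_{\xi_\theta}(n,\epsilon)=O(n/\epsilon)$, with a constant depending only on these numbers. In that case $\xi_\theta$ is also PAC-learnable in the computation-theoretic setting, with polynomially many samples.

Whether $\theta$ is the return of a lasso is the eventually periodic version of the target discounted-sum problem (Boker, Henzinger, and Otop 2015). Bertrand et al. (2026) study the probability of hitting a target return exactly, and show how to approximate threshold probabilities in Markov chains. Those works concern known models. For learning, we need a horizon bound that is uniform in the transition probabilities.

We prove this bound for a slightly larger class, which Section 5.2 needs. A *step objective* has the form $\tau_x(w)=\psi(D(w)-x)$, where $\psi:\mathbb R\to[0,1]$ is nondecreasing and is constant on each of $(-\infty,0)$ and $(0,\infty)$. Since $\psi(\gamma y)=\psi(y)$, and since words with a common prefix of length $H$ have returns within $\gamma^HW$,
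$$(\tau_x)_{/r}=\tau_{(x-r)/\gamma},\qquad(\tau_x)^H\le\tau_{x-\gamma^HW}.\tag{4}$$
Let $X_k$ be the finite set of numbers obtained from $\theta$ by at most $k$ applications of the maps $x\mapsto(x-r)/\gamma$, $r\in F$. For $k\ge1$, let $\Delta_k>0$ be the least distance between distinct elements of $X_k$.

**Lemma 7.** Suppose that the step objective $\tau_\theta$ is continuous at every lasso. Let $k=n\lceil1/\epsilon\rceil$. If $H\ge k$ and $\gamma^{H-k}W<\Delta_k$, then $h_{\tau_\theta}(n,\epsilon)\le H$.

*Proof.* Suppose that $\Gamma_H(\tau_\theta,s_0)>\epsilon$ in some environment of size at most $n$. Applying Lemma 6 repeatedly gives states $s_t$, rewards $r_t$, and numbers $x_0=\theta$, $x_{t+1}=(x_t-r_t)/\gamma$ such that
$$\Gamma_{H-t}(\tau_{x_t},s_t)>\epsilon\qquad(0\le t\le k).$$
Put $\rho=\gamma^{H-k}W$ and $g_s(x)=V^*_{\tau_x}(M_s)$. Each $g_s$ is nonincreasing with values in $[0,1]$. By (4),
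$$g_{s_t}(x_t-\rho)-g_{s_t}(x_t)>\epsilon\qquad(0\le t\le k).$$

Some state $s$ occurs at more than $\lceil1/\epsilon\rceil$ of these $k+1$ times. If the numbers $x_t$ at those times were all distinct, the intervals $[x_t-\rho,x_t]$ would be disjoint, because $\rho<\Delta_k$. Then $g_s$ would decrease by more than $1$ in total, which is impossible. So $x_i=x_j$ for some $i<j$.

Consider the lasso $w=r_0\cdots r_{i-1}(r_i\cdots r_{j-1})^\omega$. After each prefix of length $i+m(j-i)$, $m\ge0$, the residual of $\tau_\theta$ is $\tau_{x_i}$. This residual is not constant, because it has a positive gap. So $\tau_\theta$ varies by at least one fixed positive amount on every neighborhood of $w$. This contradicts continuity at $w$. ∎

The converse holds for all monotone utilities.

**Lemma 8.** Let $\varphi:\mathbb R\to[0,1]$ be nondecreasing. If $\xi=\varphi\circ D$ is PAC-learnable, then it is continuous at every lasso.

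*Proof.* Let $w$ be a lasso and $r\in\{r_-,r_+\}$. Take a one-action environment that emits $w$. Add a sink that emits $r$, and divert each transition to it with probability $\eta$. The value is $\xi(w)$ for $\eta=0$, and for $\eta>0$ it is
$$\sum_{t\ge1}\eta(1-\eta)^{t-1}\,\xi(w[:t]\,r^\omega).$$
The sequence $\xi(w[:t]r^\omega)$ is monotone in $t$, so the sum tends to the limit of this sequence as $\eta\to0$. By Theorem 2, $\xi$ is value-continuous, so that limit is $\xi(w)$. The two choices of $r$ give the infimum and supremum of $\xi$ over the words extending $w[:t]$. Thus $\xi$ is continuous at $w$. ∎

*Proof of Proposition 1.* The objective $\xi_\theta$ is continuous wherever $D(w)\ne\theta$. If $D(w)=\theta$, it is continuous at $w$ exactly when $D(w[:t]r_-^\omega)\ge\theta$ for some $t$, that is, when $w$ ends in $r_-^\omega$. The equivalence now follows from Lemmas 7 and 8 and Theorem 2.

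In the rational case, write $\gamma=p/q$ with positive integers $p,q$, and let $b$ be a common denominator of $\theta$ and the rewards. Every element of $X_k$ is an integer multiple of $1/(bp^k)$, so $\Delta_k\ge1/(bp^k)$. Lemma 7 therefore applies with a computable $H=O(k)=O(n/\epsilon)$. Finally,
$$(\xi_\theta)^H(w)=\mathbf 1\{D(w[:H]r_+^\omega)\ge\theta\}$$
is decided by comparing two rationals. Corollary 2 gives a computable learner, and (3) bounds its samples by a polynomial. ∎

In the instance of Section 3, every rational threshold whose reduced denominator is even, such as $3/2$, is learnable from polynomially many samples. No threshold of the form $D(u1^\omega)$, such as $2$, is learnable. Both kinds of threshold are dense in $[0,3]$.

The linear dependence on $n$ in Proposition 1 is optimal. If $D(w)=3/2$, an $n$-state one-action environment emits $w[:n-1]0^\omega$ and has gap $1$ at horizon $n-1$. Hence $h_{\xi_{3/2}}(n,\epsilon)\ge n$.

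### 5.2 Monotone Utilities of the Return

**Proposition 2.** Let $\varphi:\mathbb R\to[0,1]$ be nondecreasing. The objective $\xi=\varphi\circ D$ is PAC-learnable in the information-theoretic setting if and only if it is continuous at every lasso.

*Proof.* Lemma 8 gives necessity. For sufficiency, we approximate all residuals of some fixed depth by step objectives.

Fix $\epsilon$. For $x\in\mathbb R$, let $\varphi_x$ equal $\varphi(x^-)$ to the left of $x$, $\varphi(x)$ at $x$, and $\varphi(x^+)$ to the right. On some open interval around $x$, we have $|\varphi-\varphi_x|\le\epsilon$. These intervals cover the compact set $D(F^\omega)$. For $u\in F^t$, the set $D(uF^\omega)$ has diameter $\gamma^tW$. By the Lebesgue number lemma, there is a $t$ such that each of these sets lies in one of the intervals, say the one around $x_u$.

Put $\zeta_u(w)=\varphi_{x_u}(D(uw))$. This is a step objective, and $|\zeta_u-\xi_{/u}|\le\epsilon$ everywhere. It is also continuous at every lasso $w$. If $D(uw)\ne x_u$, it is locally constant at $w$. If $D(uw)=x_u$, monotonicity gives
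$$|\zeta_u(w')-\zeta_u(w)|\le|\xi(uw')-\xi(uw)|\quad\text{for all }w',$$
and $\xi$ is continuous at the lasso $uw$.

By Lemma 7, $H=\max_{u\in F^t}h_{\zeta_u}(n,\epsilon)$ is finite. In any environment of size at most $n$, applying Lemma 6 $t$ times gives $u\in F^t$ and a state $s$ with
$$\Gamma_{t+H}(\xi,s_0)\le\Gamma_H(\xi_{/u},s)\le\Gamma_H(\zeta_u,s)+2\epsilon\le3\epsilon.$$
The middle step holds because objectives within $\epsilon$ of each other have truncations within $\epsilon$ of each other. So $h_\xi(n,3\epsilon)\le t+H$, and Theorem 2 applies. ∎

### 5.3 Prefix-independent Objectives

An objective is *prefix-independent* if $\xi(uw)=\xi(w)$ for all $u$ and $w$. Limit-average and parity objectives are examples.

**Proposition 3.** A prefix-independent objective $\xi$ is PAC-learnable if and only if every one-action environment has value $\sup\xi$.

*Proof.* Every truncation $\xi^H$ is the constant $\sup\xi$. If $\xi$ is learnable, Theorem 2(d) gives $V^*_\xi(M)=\sup\xi$ for every $M$. Conversely, if all one-action environments have this value, then repeating any fixed action is optimal in every environment, and no samples are needed. ∎

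## 6 Conclusion

An environment-generic objective is PAC-learnable exactly when its optimal value is continuous in the transition probabilities. Its effective horizon determines whether the sample complexity is finite and whether it is polynomial. Together with plannability, it determines whether a computable learner exists.

**Consequences for Designing Objectives.** Discontinuous scores, including hard thresholds, can be compatible with PAC guarantees. To certify an objective, it suffices to bound a truncation gap in known environments. If an environment-generic objective is not learnable, some finite environment at which its optimal value is discontinuous always witnesses the failure.

**Remaining Questions.** The bounds (1) and (3) do not determine the optimal exponents, and we do not know whether the nested use of $h_\xi$ in (2) is necessary. Our polynomial bounds concern samples, not running time. Theorem 3 also leaves open an exact computation-theoretic criterion for environment-specific objectives.

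## Appendix A: Proof of Lemma 1

Let $\alpha=\beta/(4H)$. Choose integers $m$ and $E$, each within a constant factor of its lower bound, such that
$$m\ge\frac{n\ln2+\ln(2n^2/\delta)}{2\alpha^2},\qquad E\ge\frac{32\,(mn^2+\ln(2/\delta))}{\beta}.$$

**Algorithm.** The algorithm runs for at most $E$ rounds. At the start of a round, a state-action pair is *known* if it has been played at least $m$ times. For a known pair, $\hat P(s,a)$ is the empirical distribution of its first $m$ successors. For an unknown pair, $\hat P(s,a)$ is a self-loop.

By backward induction, the algorithm finds a deterministic policy that maximizes the probability, under $\hat P$, of playing an unknown pair in the first $H$ steps. Call this maximum $\hat p$. If $\hat p\le\beta/2$, it stops and returns $\hat P$. Otherwise, it runs the policy for $H$ steps and resets. If it completes $E$ rounds, it returns the current $\hat P$. It takes at most $E(H+1)$ samples, which is within the stated bound.

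**Accuracy.** Draw in advance an independent sequence of successors for each pair. Call a pair *accurate* if the empirical distribution of its first $m$ successors is within $\alpha$ of $P(s,a)$ in total variation. Apply Hoeffding's inequality to each subset of $S$. A given pair is inaccurate with probability at most $2^ne^{-2m\alpha^2}\le\delta/(2n^2)$. So all pairs are accurate with probability at least $1-\delta/2$.

Suppose that the known pairs are accurate at the start of a round. Couple the runs of any policy under $P$ and $\hat P$. Until an unknown pair is played, each step separates the runs with probability at most $\alpha$. This has two consequences.

- If the algorithm stops, then $d_H(P,\hat P)\le\hat p+H\alpha\le\beta$.
- If it continues, it plays an unknown pair in this round with probability at least $\hat p-H\alpha\ge\beta/4$.

**Stopping.** Call a round *productive* if it plays an unknown pair. Each pair accounts for at most $m$ productive rounds, so there are at most $mn^2$ of them. Call a round index $e\le E$ a *success* if round $e$ is productive, or the algorithm stops in or before round $e$, or some pair known at the start of round $e$ is inaccurate.

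Given the past, each index is a success with probability at least $\beta/4$. The number of successes therefore stochastically dominates a binomial variable with mean $\mu=E\beta/4$. By the Chernoff bound, it exceeds $\mu/2>mn^2$ with probability at least $1-e^{-\mu/8}\ge1-\delta/2$.

Hence, with probability at least $1-\delta$, all pairs are accurate and some success is not productive. In that case the algorithm stopped through the test $\hat p\le\beta/2$, so $d_H(P,\hat P)\le\beta$. ∎
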